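# A Short Proof of the Consistency and Rate of Convergence of the Mutual Nearest Neighbors Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guyader and Hengartner (2013) showed that the mutual nearest neighbors regression estimate is consistent and, for doubling distributions in dimension $d\ge2$, attains the minimax rate. We give a short, self-contained proof. One containment of balls is used twice. Applied at the query point, it bounds the generating function of the number of mutual neighbors, which controls the variance, the probability of having no neighbor, and almost sure convergence. Applied at every point, it bounds the bias by a comparison of volumes, in all dimensions at once. The hypotheses and constants are the original ones, after correction of one misprint.

**Keywords:** nonparametric regression, mutual nearest neighbors, doubling measures, ball packing

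## 1. Introduction

Let $(\mathbf X,Y),(\mathbf X_1,Y_1),(\mathbf X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, with $\mathbb EY^2<\infty$. The first $n$ indexed pairs are used to estimate $m(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$. We write $\mu$ for the law of $\mathbf X$, $\mathcal S(\mu)$ for its support, $S_{\mathbf x,h}$ for the open Euclidean ball with center $\mathbf x$ and radius $h$, and $V_d$ for the volume of the unit ball.

Fix $1\le k\le n$. Call $\mathbf X_i$ a *mutual neighbor* of $\mathbf x$ if, in the list $\mathbf x,\mathbf X_1,\dots,\mathbf X_n$, each of these two points is among the $k$ nearest neighbors of the other. If $\mathbf x$ has $M=M_k(\mathbf x)$ mutual neighbors, the mutual nearest neighbors estimate is
$$m_n(\mathbf x)=\frac1M\sum_{i:\ \mathbf X_i\text{ is a mutual neighbor of }\mathbf x}Y_i ,$$
with $m_n(\mathbf x)=0$ when $M=0$.

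Mutual neighbors were used for clustering by Chidananda Gowda and Krishna (1978), and Kim (2016) proposed a Bayesian version of $m_n$. The theorems below are due to Guyader and Hengartner (2013), hereafter GH, and we know of no other proof of them. GH import four results: a conditional law for nearest neighbors (Cérou and Guyader, 2006), an inequality for weighted sums (Devroye, 1982), and two bounds on nearest neighbor distances, one for $d\ne2$ (Biau et al., 2010) and one for $d=2$ (Liitiäinen et al., 2010). We use none of these. One application of Hoeffding's inequality replaces the four tail estimates in their consistency proof, and one short volume comparison replaces both distance bounds.

Several ideas are borrowed. From GH we keep the bias–variance split and the observation (2) below, and Lemma 1 is a generating function form of their binomial comparison. Bounding neighbor distances by packing and symmetry is a known method; see Liitiäinen et al. (2008, 2010) and Biau and Devroye (2015, Chapter 2). Economical packings of this kind also occur in work on power-weighted tours (Balogh et al., 2024; Gordeev, 2026), and we claim no priority for the use of half-balls. Section 4.4 adapts the method of Blichfeldt (1929) and Rankin (1955) to unequal radii. Everything we need from these sources is proved here.

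Section 2 states the consistency theorems, Section 3 the risk bound, and Section 4 contains the proofs.

## 2. Consistency

Take any finite list of more than $k$ points in $\mathbb R^d$. Let $R(\mathbf a)$ be the $(k+1)$-th smallest distance from $\mathbf a$ to the listed points, zero distances included. The ball $S_{\mathbf a,R(\mathbf a)}$ contains at most $k$ listed points. If $\|\mathbf a-\mathbf b\|<R(\mathbf a)/2$, this ball contains the closed ball centered at $\mathbf b$ and passing through $\mathbf a$. Hence
$$\|\mathbf a-\mathbf b\|<R(\mathbf a)/2\ \Longrightarrow\ \text{at most $k$ listed points $\mathbf y$ satisfy }\|\mathbf y-\mathbf b\|\le\|\mathbf a-\mathbf b\|.\tag{1}$$

For $k<n$, apply (1) to the list $\mathbf X_1,\dots,\mathbf X_n$, with $\mathbf a=\mathbf x$ and $\mathbf b=\mathbf X_i$. One of the points $\mathbf y$ is $\mathbf X_i$ itself, so at most $k-1$ others are as close to $\mathbf X_i$ as $\mathbf x$ is. Also, any sample point in $S_{\mathbf x,R(\mathbf x)}$ is among the $k$ nearest neighbors of $\mathbf x$. Thus
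$$\|\mathbf X_i-\mathbf x\|<R(\mathbf x)/2\ \Longrightarrow\ \mathbf X_i\text{ is a mutual neighbor of }\mathbf x.\tag{2}$$
From now on, $R(\mathbf x)$ refers to this list. The next inequality, in which $0^0=1$, is all we need to know about $M$.

**Lemma 1** *Let $k<n$, $p\in(0,1]$ and $\delta>0$. Fix $\mathbf x$ such that the distances $\|\mathbf X_i-\mathbf x\|$ are almost surely distinct and*
$$\mu(S_{\mathbf x,h/2})\ge p\,\mu(S_{\mathbf x,h})\qquad\text{for }0<h\le\delta.\tag{3}$$
*Then, for $0\le s\le1$,*
$$\mathbb E\big[s^{M_k(\mathbf x)}\mathbf 1_{\{R(\mathbf x)\le\delta\}}\big]\le(1-p+ps)^k.$$

Both consistency theorems follow from a single choice of $s$.

**Theorem 1** *Let $\mu$ have a density, let $Y$ be bounded, and let $m$ be continuous at $\mu$-almost every point. If $k/n\to0$ and $k/\log n\to\infty$, then $m_n(\mathbf X)-m(\mathbf X)\to0$ almost surely.*

**Theorem 2** *Under the same assumptions on $(\mathbf X,Y)$, if $k\to\infty$ and $k/n\to0$, then $\mathbb E[(m_n(\mathbf X)-m(\mathbf X))^2]\to0$.*

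The density serves only to exclude ties and to give (3) at $\mu$-almost every $\mathbf x$. The proof allows both $p$ and $\delta$ to depend on $\mathbf x$.

## 3. Rates of Convergence

The main theorem of GH is a finite-sample bound, valid when (3) holds uniformly on the support.

**Theorem 3** *Suppose that distance ties have probability zero and that $\mathcal S(\mu)$ has diameter $D\le2\rho$. Suppose that, for some $p>0$, (3) holds with $\delta=D$ at every $\mathbf x\in\mathcal S(\mu)$. Let $m$ be $C$-Lipschitz, with $|m|\le L_m$ on $\mathcal S(\mu)$, and let $\mathbb V[Y\mid\mathbf X=\mathbf x]\le\sigma^2$ for all $\mathbf x$. Then, for $1\le k\le n$,*
$$\mathbb E\big[(m_n(\mathbf X)-m(\mathbf X))^2\big]\le\frac{2\sigma^2}{kp}+\rho^2C^2\beta_d+L_m^2(1-p)^k,$$
*where*
$$\beta_1=\frac{16k}{n},\qquad\beta_2=\frac{32k}{n},\qquad\beta_d=\frac{8\lfloor n/k\rfloor^{-2/d}}{1-2/d}\quad(d\ge3).$$

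Take $k=\lceil\sigma\sqrt n/(\rho C)\rceil$ if $d=1$, and $k=\lceil(\sigma/(\rho C))^{2d/(d+2)}n^{2/(d+2)}\rceil$ if $d\ge2$. The last term of the bound is then negligible, and substitution gives the rates.

**Corollary 1** *Let $\sigma,C>0$. With these choices of $k$, there is a constant $\Lambda$, depending only on $d$ and $p$, such that*
$$\mathbb E\big[(m_n(\mathbf X)-m(\mathbf X))^2\big]\le(\Lambda+o(1))\times\begin{cases}\rho C\sigma/\sqrt n,&d=1,\\[2pt] \big((\rho C)^d\sigma^2/n\big)^{2/(d+2)},&d\ge2.\end{cases}$$

For $d\ge2$, this is the minimax order for Lipschitz regression (Györfi et al., 2002, Chapter 3). GH deduce their data-splitting result from this corollary and a general oracle inequality, and we do not revisit that step. Two points matter when comparing Theorem 3 with their statement.

1. For $d=2$, GH print the middle term as $32\rho^2C^2/n$, while their proof gives $32\rho^2C^2k/n$. The printed version is false. Let $\mathbf X$ be uniform on the unit disc, let $Y$ be its first coordinate, and take $k=n$. Then $m_n$ is the sample mean and its risk exceeds $1/4$, whereas the printed bound tends to zero.

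2. GH state the theorem with $2\rho$ equal to the diameter, but their proof redefines $\rho$ as the radius of the smallest ball containing the support, which can be larger. Section 4.3 fully proves the version they prove. Since the support always lies in a closed ball of radius $D$, that section also gives the diameter version up to a factor $4$ in the middle term, and hence all of Corollary 1. Section 4.4, which has no counterpart in GH, serves only to remove this factor.

## 4. Proofs

### 4.1 Proof of Lemma 1

For each $k$-element set $J\subset\{1,\dots,n\}$, put
$$R_J=\min_{i\notin J}\|\mathbf X_i-\mathbf x\|,\qquad A_J=\{\mathbf X_j\in S_{\mathbf x,R_J}\text{ for all }j\in J\}.$$
Almost surely, exactly one of the events $A_J$ occurs. On $A_J$ we have $R(\mathbf x)=R_J$, and by (2), $M$ is at least the number of $j\in J$ with $\mathbf X_j\in S_{\mathbf x,R_J/2}$.

Condition on $\mathcal G_J=\sigma(\mathbf X_i:i\notin J)$, which fixes $h=R_J$. The $k$ points indexed by $J$ remain independent with law $\mu$. So, if $h\le\delta$,
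$$\begin{aligned}\mathbb E[s^M\mathbf 1_{A_J}\mid\mathcal G_J]&\le\big(\mu(S_{\mathbf x,h})-(1-s)\mu(S_{\mathbf x,h/2})\big)^k\\&\le(1-p+ps)^k\mu(S_{\mathbf x,h})^k=(1-p+ps)^k\,\mathbb P(A_J\mid\mathcal G_J).\end{aligned}$$
Integrate over $\{R_J\le\delta\}$ and sum over $J$. ∎

### 4.2 Proof of Theorems 1 and 2

Let $|Y|\le L$ with $L>0$. Spheres are $\mu$-null, so ties have probability zero. For $\mu$-almost every $\mathbf x\in\mathcal S(\mu)$, the function $m$ is continuous at $\mathbf x$ and, by Lebesgue's differentiation theorem, $\mu(S_{\mathbf x,h/2})/\mu(S_{\mathbf x,h})\to2^{-d}$ as $h\to0$. Fix such an $\mathbf x$ and $\varepsilon>0$. Choose $\delta>0$ so that (3) holds with $p=2^{-d-1}$, and so that $|m(\mathbf y)-m(\mathbf x)|\le\varepsilon$ whenever $\|\mathbf y-\mathbf x\|\le\delta$.

Condition on $\mathbf X_1,\dots,\mathbf X_n$ and suppose $R(\mathbf x)\le\delta$. If $M\ge1$, then $m_n(\mathbf x)$ is an average of $M$ independent variables in $[-L,L]$, and its mean is within $\varepsilon$ of $m(\mathbf x)$. By Hoeffding's (1963) inequality, such an average differs from its mean by more than $\varepsilon$ with probability at most $2s^M$, where $s=e^{-\varepsilon^2/(2L^2)}$. If $M=0$, then $2s^M$ bounds any probability. Lemma 1 therefore gives
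$$\mathbb P\big(|m_n(\mathbf x)-m(\mathbf x)|>2\varepsilon,\ R(\mathbf x)\le\delta\big)\le2(1-p+ps)^k.\tag{4}$$

Since $\mu(S_{\mathbf x,\delta})>0$ and $k/n\to0$, the strong law of large numbers shows that, almost surely, $R(\mathbf x)\le\delta$ for all large $n$.

If $k/\log n\to\infty$, the bound (4) is summable in $n$. The Borel–Cantelli lemma gives $m_n(\mathbf x)\to m(\mathbf x)$ almost surely, and Fubini's theorem gives Theorem 1. If only $k\to\infty$, then (4) gives convergence in probability. As $|m_n(\mathbf X)-m(\mathbf X)|\le2L$, Theorem 2 follows by dominated convergence. ∎

### 4.3 Proof of Theorem 3

Put $\mathbf X_0=\mathbf X$ and $M=M_k(\mathbf X)$. For $0\le i\le n$, let $r_i\le2\rho$ be the distance from $\mathbf X_i$ to its $k$-th nearest neighbor among the other points of the list $\mathbf X_0,\dots,\mathbf X_n$.

Given this list, if $M\ge1$, the estimate $m_n(\mathbf X)$ has variance at most $\sigma^2/M\le2\sigma^2/(M+1)$ and absolute bias at most $Cr_0$. If $M=0$, its absolute error is at most $L_m$. Hence
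$$\mathbb E\big[(m_n(\mathbf X)-m(\mathbf X))^2\big]\le2\sigma^2\,\mathbb E\frac1{M+1}+C^2\,\mathbb Er_0^2+L_m^2\,\mathbb P(M=0).$$

*The first and last terms.* For $k<n$, integrating Lemma 1 over $\mathbf x$, with $\delta=D$, gives $\mathbb Es^M\le(1-p+ps)^k$. This also holds for $k=n$, since then $M=k$. Setting $s=0$ and integrating over $s$, respectively, we get
$$\mathbb P(M=0)\le(1-p)^k,\qquad\mathbb E\frac1{M+1}=\int_0^1\mathbb Es^M\,ds\le\frac1{(k+1)p}.$$

*The middle term.* Set $\kappa_1=4$, $\kappa_2=8$, and $\kappa_d=2^{d/2}(1-2/d)^{-d/2}$ for $d\ge3$. Then $\kappa_d\ge e\,2^{d/2}$ for every $d$. It suffices to prove the deterministic inequality
$$\sum_{i=0}^n\Big(\frac{r_i}{2\rho}\Big)^d\le\kappa_d\,k.\tag{5}$$
Indeed, the $r_i$ have the same law, so (5) gives $\mathbb Er_0^d\le(2\rho)^d\kappa_dk/n$. Using $r_0^2\le2\rho r_0$ if $d=1$, and $\mathbb Er_0^2\le(\mathbb Er_0^d)^{2/d}$ if $d\ge2$, we obtain $\mathbb Er_0^2\le\rho^2\beta_d$.

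Suppose that the support lies in a closed ball of radius $\rho$, centered at the origin. Consider the half-balls
$$H_i=\{\mathbf X_i+\mathbf u:\ \|\mathbf u\|<r_i/2,\ \langle\mathbf u,\mathbf X_i\rangle\le0\}.$$
They lie in the closed ball of radius $\sqrt2\rho$, because $\|\mathbf X_i+\mathbf u\|^2\le\|\mathbf X_i\|^2+\|\mathbf u\|^2\le2\rho^2$. No point $\mathbf z$ belongs to more than $k$ of them. To see this, choose $\mathbf X_i$ farthest from $\mathbf z$ subject to $\mathbf z\in H_i$, and apply (1) to the list $\mathbf X_0,\dots,\mathbf X_n$ with $\mathbf a=\mathbf X_i$ and $\mathbf b=\mathbf z$. Comparing volumes,
$$\sum_{i=0}^n\tfrac12V_d\,(r_i/2)^d\le kV_d\,(\sqrt2\rho)^d.$$
This is (5), with the smaller constant $2\cdot2^{d/2}$. The theorem is thus proved whenever the support lies in a closed ball of radius $\rho$. ∎

### 4.4 The Constants in Terms of the Diameter

We now prove (5) assuming only $D\le2\rho$. Rescale so that $2\rho=\sqrt2$. Jung's (1901) theorem states that a subset of $\mathbb R^d$ of diameter $D$ lies in a closed ball of radius $D\sqrt{d/(2d+2)}$. We may therefore assume $\|\mathbf X_i\|\le1$ and define
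$$\mathbf v_i=\Big(\mathbf X_i,\sqrt{1-\|\mathbf X_i\|^2}\Big)\in\mathbb R^{d+1},\qquad a_i=\frac{r_i}{\sqrt2}\in[0,1],\qquad b_i=\sqrt{1-a_i^2}.$$

Each ball $S_{\mathbf X_i,r_i}$ contains at most $k-1$ points $\mathbf X_j$ with $j\ne i$. Color the indices with $k$ colors, in order of nondecreasing $r_i$, giving $i$ a color not yet used in its ball. Distinct indices of the same color then satisfy $\|\mathbf v_i-\mathbf v_j\|\ge\|\mathbf X_i-\mathbf X_j\|\ge\max(r_i,r_j)$. Since the $\mathbf v_i$ are unit vectors, such indices satisfy
$$\langle\mathbf v_i,\mathbf v_j\rangle\le\min(b_i^2,b_j^2)\le b_ib_j.\tag{6}$$

For a unit vector $\mathbf z\in\mathbb R^{d+1}$, write $t_i=\langle\mathbf z,\mathbf v_i\rangle$. Set $g_i(\mathbf z)=(t_i^2-b_i^2)/a_i^2$ if $t_i>b_i$ (which forces $a_i>0$), and $g_i(\mathbf z)=0$ otherwise. We claim that
$$\sum_{i=0}^ng_i(\mathbf z)\le k\,\theta(\mathbf z),\qquad\text{where }\theta(\mathbf z)=1-\min(z_{d+1},0)^2.\tag{7}$$

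Fix a color that contributes to the sum, and restrict all sums in this paragraph to its indices with $t_i>b_i$. Put
$$c_i=\frac{t_i-b_i}{a_i^2},\qquad\mathbf w=\sum c_i\mathbf v_i,\qquad T=\sum c_it_i,\qquad B=\sum c_ib_i.$$
Then $T-B=\sum c_i^2a_i^2>0$ and $T+B=\sum g_i(\mathbf z)$. By (6), $\|\mathbf w\|^2\le B^2+(T-B)$. The last coordinate of $\mathbf w$ is nonnegative, so replacing a negative $z_{d+1}$ by zero cannot decrease $\langle\mathbf z,\mathbf w\rangle=T>0$. The Cauchy–Schwarz inequality now gives
$$T^2\le\theta\|\mathbf w\|^2\le B^2+\theta\,(T-B).$$
Hence $T+B\le\theta$, and summing over the colors proves (7).

Integrate (7) over the unit sphere, whose area is $(d+1)V_{d+1}$. The right side gives $k(d+\frac12)V_{d+1}$. Orthogonal projection onto $\mathbf v_i^\perp$ does not increase area, and it maps the cap $\{t_i>b_i\}$ onto a $d$-dimensional ball of radius $a_i$. Therefore
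$$\int g_i\ge\int_{\|\mathbf u\|<a_i}\Big(1-\frac{\|\mathbf u\|^2}{a_i^2}\Big)d\mathbf u=\frac{2V_d\,a_i^d}{d+2}.$$
It follows that $\sum_ia_i^d\le K_dk$, where
$$K_d=\frac{(d+2)(2d+1)}4\cdot\frac{V_{d+1}}{V_d}.$$

It remains to check that $K_d\le\kappa_d$. The ratio $V_{d+1}/V_d=\int_{-1}^1(1-t^2)^{d/2}dt$ decreases in $d$, and its first five values are $\pi/2$, $4/3$, $3\pi/8$, $16/15$ and $5\pi/16<1$. This gives:

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $K_d\le$ | 3.6 | 6.7 | 10.4 | 14.4 | 19.25 | 26 | 33.75 |
| $\kappa_d\ge$ | 4 | 8 | 14 | 16 | 20 | 27 | 36 |

For $d\ge8$ we have $K_d\le(d+2)(2d+1)/4\le e\,2^{d/2}\le\kappa_d$. The middle inequality reads $42.5\le16e$ at $d=8$, and thereafter its left side grows by a factor less than $\sqrt2$ at each step. This proves (5), and hence Theorem 3 as stated. ∎
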